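# Tight Rates for Distributed Stochastic Subgradient Support Vector Machines with an Unregularized Bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how fast the distributed stochastic subgradient algorithm can learn the weight vector of a support vector machine whose bias is not regularized. We consider bounded features, jointly connected networks with doubly stochastic weights, and predetermined step sizes in $[0,1]$ shared by the weights and the bias. Error means mean squared error in the worst case over training sets. On every such network, the running average of $T$ iterates has error $\Omega(T^{-4/5})$, whatever the step sizes. A schedule with restarts attains this rate without knowing $T$. When $T$ is unknown, the optimal rate is $T^{-2/3}$ for the last iterate, and also for the average under non-increasing step sizes. When $T$ is known, the optimal last-iterate rate is $\log T\log\log T/T$. The lower bounds need only one feature and three distinct training points.

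**Key Words:** Distributed algorithm, support vector machine, stochastic subgradient, unregularized bias, lower bound.

## 1 Introduction

Stochastic subgradient algorithms are a common way to train a support vector machine (SVM) on data stored across a network. Wang, Lin and Hong [1] proposed such a design for time-varying networks, in which each agent outputs the running average of its hyperplanes. Their objective regularizes the weight vector $w$ but not the bias $b$, and their Remark 1 assumes that it is strongly convex. However, the objective is piecewise linear in $b$. We ask which rates are possible for the objective as it is written.

Without a bias, the centralized algorithm has mean squared error $O(1/T)$ [2, 3]. With a bias, Shalev-Shwartz et al. [2] and Lee and Wright [4] use the general convex rate $O(T^{-1/2})$ for the objective, which implies the same rate for $\mathbb E\|w-w^*\|^2$. The other remedies in [2] change the objective or add an outer search over $b$. The same obstacle is noted in recent work on distributed SVMs [5]. We know of no faster data-independent rate for the unmodified algorithm, nor of a lower bound that separates its weight error from $1/T$.

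Lower bounds over all step-size schedules are known for other problems. For the last iterate, an unknown horizon costs a condition-number factor, up to logarithms, in least squares [6]. It costs a factor $\sqrt{\log T}$ in convex Lipschitz optimization [7]. For the SVM with a bias, we show that it changes the exponent. The optimal worst-case orders of $\mathbb E\|w-w^*\|^2$ over predetermined step sizes in $[0,1]$ are as follows.

| Output | $T$ unknown, non-increasing steps | $T$ unknown, any steps | $T$ known, any steps |
|---|---|---|---|
| Running average | $T^{-2/3}$ | $T^{-4/5}$ | $T^{-4/5}$ |
| Last iterate | $T^{-2/3}$ | $T^{-2/3}$ | $\log T\log\log T/T$ |

The contributions are the following.

- **Lower bounds on every network.** All six lower bounds hold on each network satisfying the connectivity assumption of [1]. In particular, no such schedule gives the running average a strongly convex rate $O(\log T/T)$ uniformly over the data.
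- **Matching convergence analysis.** We attain all six rates with constants independent of the dimension and of the number of training points. The only assumption on the data is that the features are bounded.

Several ingredients have precedents. Examples with one-sided errors were used against averaging in [3]. Warm restarts come from [8], and partial stability of the SVM with a bias was studied in [9]. Normalizing by the remaining sum of step sizes is familiar from last-iterate analysis [10].

Section 2 gives the preliminaries and the problem. Section 3 states the algorithm and the main theorem, and proves the upper bounds. Section 4 constructs the example and proves the lower bounds. Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

There are $M$ agents. At time $t$, agent $i$ gives weight $a_i^q(t)\ge0$ to agent $q$. The positive entries of $A(t)=[a_i^q(t)]$ define the communication graph. As in [1], we assume the following.

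**Assumption 1.** *Each $A(t)$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $v>0$. The union of the graphs over any $B$ consecutive times is strongly connected.*

The network is deterministic, and a bar denotes an average over agents. Positive constants $c,C$ may change from line to line. They depend only on $M,v,B$ and the parameter $\lambda$ below, as does the meaning of "large $T$" in bounds for a fixed horizon.

Under Assumption 1, there is $\gamma\in(0,1)$, depending only on $M,v,B$, such that every entry of $A(t-1)\cdots A(s)$ is within $C\gamma^{t-s}$ of $1/M$ [11]. Hence, if the $u_i(r)$ are all equal and $u_i(t+1)=\sum_q a_i^q(t)(u_q(t)+\epsilon_q(t))$, then

$$\max_i\|u_i(t)-\bar u(t)\|\le C\sum_{r\le k<t}\gamma^{t-k}\max_q\|\epsilon_q(k)\|. \tag{1}$$

We also use the maximal Azuma inequality. For finitely many martingale differences with $|\mu_k|\le c_k$, it gives

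$$\mathbb P\Big(\max_{k_1<k_2}\sum_{k_1\le k<k_2}\mu_k\ge1\Big)\le2\exp\Big(-\frac1{8\sum_k c_k^2}\Big). \tag{2}$$

### 2.2 Formulation

Agent $i$ holds $N_i$ points $(x_{ij},y_{ij})\in\mathbf R^p\times\{-1,1\}$ with $\|x_{ij}\|\le1$. Fix $\lambda>0$ and write $\xi=(w,b)$. The agents minimize $F=\frac1M\sum_iF_i$, where

$$F_i(\xi)=\frac12\|w\|^2+\frac{\lambda}{N_i}\sum_{j=1}^{N_i}\max\{1-y_{ij}(w^\top x_{ij}+b),0\}.$$

Up to the factor $1/M$, this is problem (5) of [1] with the standard hinge loss ($c_{ij}=0$).

For fixed $w$, the minimum over $b$ is attained with $|b|\le1+\|w\|$. So $F$ has a minimizer $\xi^*=(w^*,b^*)$ with $\|w^*\|\le\lambda$ and $|b^*|\le1+\lambda$. Moreover, $F(\xi)-F(\xi^*)\ge\frac12\|w-w^*\|^2$. Thus $w^*$ is unique, and lower bounds on the weight error also bound the objective gap from below.

## 3 Distributed Stochastic Subgradient Algorithm and Its Rates

A *schedule* is a deterministic sequence $\eta_0,\eta_1,\ldots$ in $[0,1]$, chosen without seeing the data. Write $S(r,t)=\sum_{r\le k<t}\eta_k$.

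**Algorithm 1.** Set $\xi_i(0)=0$. At time $t$, each agent independently draws a uniform point $(x_i(t),y_i(t))$ from its training set and computes

$$g_i(t)=(w_i(t),0)-\lambda y_i(t)\,(x_i(t),1)\,\mathbf 1\{y_i(t)(w_i(t)^\top x_i(t)+b_i(t))<1\},$$

$$\xi_i(t+1)=\sum_q a_i^q(t)\big(\xi_q(t)-\eta_tg_q(t)\big).$$

By induction, $\|w_i(t)\|\le\lambda$, $|b_i(t)|\le1+2\lambda$ and $\|g_i(t)\|\le3\lambda$.

**Remark 1.** The text of [1] available to us ends before its algorithm and rate theorem are displayed. Algorithm 1 is the standard consensus recursion with the subgradients specified there, and our results concern this recursion. The final projection of the average in [1] is inactive when its radius is at least $1+3\lambda$.

For a given network and schedule, define

$$E_T^{\rm last}=\sup\max_i\mathbb E\|w_i(T)-w^*\|^2,\qquad E_T^{\rm av}=\sup\max_i\mathbb E\Big\|\frac1T\sum_{t=1}^Tw_i(t)-w^*\Big\|^2.$$

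The suprema range over all training sets of Section 2.2, so the worst training set may depend on $T$ and on the schedule.

**Theorem 1.** *On every network satisfying Assumption 1, Algorithm 1 has the following properties.*

*(a) For large $T$, every schedule has $E_T^{\rm av}\ge cT^{-4/5}$. A single schedule achieves $E_T^{\rm av}\le CT^{-4/5}$ for all $T$.*

*(b) Every schedule has $\limsup_T T^{2/3}E_T^{\rm last}\ge c$. Every non-increasing schedule has $\limsup_T T^{2/3}E_T^{\rm av}\ge c$. For $\eta_t=(t+1)^{-2/3}$, both errors are at most $CT^{-2/3}$ for all $T$.*

*(c) For large $T$, the infimum of $E_T^{\rm last}$ over all schedules lies between $c\log T\log\log T/T$ and $C\log T\log\log T/T$.*

### 3.1 A curve of approximate solutions

The bias may converge slowly. We therefore measure the distance to a curve on which $w$ is almost optimal.

**Lemma 1.** *For each $\delta>0$ there is a closed set $\Gamma\ni\xi^*$ such that:*

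*(i) every $(w',b')\in\Gamma$ satisfies $\|w'-w^*\|\le\delta$;*

*(ii) if $\xi'$ is a nearest point of $\Gamma$ to $\xi$, then $F(\xi)-F(\xi')\ge\delta\|\xi-\xi'\|-2\delta^2$.*

*Proof.* The function $\varphi(b)=\min_wF(w,b)$ is finite and convex. Let $w(b)$ be the minimizer, and put

$$I=\{b:\partial\varphi(b)\cap[-\delta,\delta]\ne\emptyset\},\qquad\Gamma=\{(w(b),b):b\in I\}.$$

Then $I$ is a closed interval containing $b^*$, on which $\varphi$ is $\delta$-Lipschitz. The set $\Gamma=\{(w,b):b\in I,\ F(w,b)=\varphi(b)\}$ is closed. If $\beta\in\partial\varphi(b)$, then $(0,\beta)\in\partial F(w(b),b)$.

(i) Write $F=\frac12\|w\|^2+\sum_k\ell_k(w^\top x_k+b)$ with convex $\ell_k$. Let $(0,\beta)\in\partial F(w',b')$ with $|\beta|\le\delta$, and put $u=w'-w^*$. Subtracting the optimality condition at $\xi^*$ gives numbers $\Delta_k$, each a difference of subgradients of $\ell_k$, such that

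$$u=-\sum_k\Delta_kx_k,\qquad\beta=\sum_k\Delta_k,\qquad\Delta_k(u^\top x_k+b'-b^*)\ge0.$$

If $|b'-b^*|>\|u\|$, all nonzero $\Delta_k$ have the same sign, so $\|u\|\le\sum_k|\Delta_k|=|\beta|$. Otherwise, summing the inequalities gives $\|u\|^2\le\beta(b'-b^*)\le|\beta|\|u\|$.

(ii) Let $b^\circ$ be the projection of $b$ onto $I$. Put $\xi^\circ=(w(b^\circ),b^\circ)$, $r=\|w-w(b^\circ)\|$ and $r'=|b-b^\circ|$. If $b\notin I$, then $\delta\,{\rm sign}(b-b^\circ)\in\partial\varphi(b^\circ)$. Since $F-\frac12\|w\|^2$ is convex, in all cases

$$F(\xi)-F(\xi^\circ)\ge r^2/2+\delta r'.$$

Also $(r'+|b^\circ-b'|)^2=(b-b')^2\le\|\xi-\xi'\|^2\le r^2+r'^2$. Hence $|b^\circ-b'|\le r$, and $F(\xi')-F(\xi^\circ)\le\delta r$. It follows that

$$F(\xi)-F(\xi')\ge r^2/2-\delta r+\delta r'\ge\delta(r+r')-2\delta^2\ge\delta\|\xi-\xi'\|-2\delta^2.\qquad\square$$

### 3.2 Convergence analysis

**Theorem 2.** *Let Assumption 1 hold. Fix $T$, and put $\sigma_k=32+S(k,T)$ and $h_k=\eta_k/\sigma_k$.*

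*(i) For every $0\le s<T$, we have $E_T^{\rm last}\le CQ$, where $Q=\sigma_s^{-2}+\sum_{s\le k<T}h_k^2$.*

*(ii) If $h_k=h\ge\sigma_0^{-2}$ for all $k<T$, then $E_T^{\rm last}\le Ch\log(2+hT)$.*

*Proof.* In case (ii), put $s=0$ and $Q=h$.

*Disagreement.* Let $d_k=\max_i\|\xi_i(k)-\bar\xi(k)\|$. For $j\le k$ we have $\sigma_j\le(1+k-j)\sigma_k$. So (1) gives, for $s\le k\le T$,

$$\frac{d_k}{\sigma_k}\le C\frac{(1+k-s)\gamma^{k-s}}{\sigma_s}+C\sum_{s\le j<k}(1+k-j)\gamma^{k-j}h_j,$$

where the first term can be omitted if $s=0$. In case (i), Young's convolution inequality gives $\sum_{k=s}^T(d_k/\sigma_k)^2\le CQ$. In case (ii), $d_k/\sigma_k\le Ch$. In both cases $d_T^2\le CQ$.

*Drift.* Take $\delta\ge C_0\sqrt Q$, with $C_0$ a large constant, and let $\Gamma$ be as in Lemma 1. Let $\xi'_k$ be a nearest point of $\Gamma$ to $\bar\xi(k)$, at distance $D_k$. Each $F_i$ is convex, and is $3\lambda$-Lipschitz on $\{\|w\|\le\lambda\}$. Hence, with $\mathbb E_k$ denoting expectation given the past,

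$$\mathbb E_k\langle\bar g(k),\bar\xi(k)-\xi'_k\rangle\ge F(\bar\xi(k))-F(\xi'_k)-6\lambda d_k.$$

We have $\bar\xi(k+1)=\bar\xi(k)-\eta_k\bar g(k)$. So whenever $D_k\ge4\delta$, Lemma 1 gives

$$D_{k+1}^2\le D_k^2-\eta_k\delta D_k+\eta_k\nu_k+C\eta_k(\eta_k+d_k),$$

where $\mathbb E_k\nu_k=0$ and $|\nu_k|\le12\lambda D_k$.

Put $r_k=\delta\sigma_k/8\ge4\delta$ and $U_k=D_k^2/r_k^2$. Then $r_{k+1}=(1-h_k)r_k$ and $h_k\le1/32$. If $1<U_k\le4$, then $\eta_k\delta D_k\ge4h_kD_k^2$. Since $(1-4h_k)/(1-h_k)^2\le1-2h_k$, in this range

$$U_{k+1}\le U_k-2h_k+\mu_k+e_k, \tag{3}$$

where $\mathbb E_k\mu_k=0$, $|\mu_k|\le Ch_k/\delta$ and $e_k=Ch_k(h_k+d_k/\sigma_k)/\delta^2$. Outside this range, set $\mu_k=0$.

*Excursions.* For large $C_0$, the following statements hold.

- $U_s\le1$, because $D_s\le\|\bar\xi(s)-\xi^*\|\le C$ and $\sigma_s^{-1}\le\sqrt Q$.
- $U_k\le1$ implies $U_{k+1}\le2$, because $D_{k+1}\le D_k+3\lambda\eta_k$ and $h_k\le\sqrt Q$.
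- In case (i), $\sum_{s\le k<T}e_k\le1$. In case (ii), $e_k\le h$.

Suppose $U_T>4$. Then there are $s<k_1<k_2\le T$ with $U_{k_1}\le2$, $U_{k_2}>4$ and $U_k\in(1,4]$ for $k_1\le k<k_2$. By (3),

$$\sum_{k_1\le k<k_2}\mu_k\ge2+\sum_{k_1\le k<k_2}(2h_k-e_k).$$

In case (i), the right side is at least $1$. By (2), $\mathbb P(U_T>4)\le2e^{-c\delta^2/Q}$.

In case (ii), the right side is at least $2+h(k_2-k_1)$. Divide time into windows of length $\lceil1/h\rceil$. The interval $[k_1,k_2)$ meets at most $2+h(k_2-k_1)$ windows, so its part in some window contributes at least $1$. Applying (2) in each window gives $\mathbb P(U_T>4)\le2(1+hT)e^{-c\delta^2/h}$.

Finally, $U_T\le4$ implies $D_T\le8\delta$, and hence $\|\bar w(T)-w^*\|\le9\delta$. Integrating the tail bounds over $\delta$ and using $d_T^2\le CQ$ proves both claims. $\square$

**Proof of the upper bounds in Theorem 1.** Since $\eta_k/\sigma_k^2\le1/\sigma_{k+1}-1/\sigma_k$, every nonempty set $\mathcal K\subseteq[0,T)$ of times satisfies

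$$\sum_{k\in\mathcal K}h_k^2\le\max_{k\in\mathcal K}\eta_k. \tag{4}$$

By Minkowski's inequality,

$$\sqrt{E_T^{\rm av}}\le\frac1T\sum_{t=1}^T\sqrt{E_t^{\rm last}}. \tag{5}$$

(a) For $H=1,2,4,\ldots$, put $\varepsilon=H^{-2/5}$, $n=H^{4/5}$ and

$$\eta_{H-1+k}=\varepsilon(1+k/n)^{-3},\qquad0\le k<H.$$

Apply Theorem 2(i) with $s=H-1$ and $T=s+m$, where $1\le m\le H$. We claim that

$$Q\le C\big[\varepsilon^2+\varepsilon(1+m/n)^{-3}+(1+\varepsilon m)^{-2}\big]. \tag{6}$$

If $m\le2n$, all steps in $[s,T)$ lie in $[\varepsilon/27,\varepsilon]$, and (6) follows from (4).

If $m>2n$, then $\sigma_s\ge c/\varepsilon$. By (4), the offsets $k\ge m/2$ contribute at most $8\varepsilon(1+m/n)^{-3}$. For $k<m/2$, the offsets from $k$ to $k+(n+k)/2$ are below $m$, and their steps are at least $(2/3)^3\eta_{s+k}$. Thus $h_{s+k}\le C/(n+k)$, and these terms contribute at most $C/n=C\varepsilon^2$. This proves (6).

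Summing square roots over $m$ gives at most

$$C\big(\varepsilon H+n\sqrt\varepsilon+\varepsilon^{-1}\log(1+H)\big)\le CH^{3/5}.$$

Now sum over the epochs and use (5).

(b) Take $s=0$. For $k<T/2$ we have $\sigma_k\ge cT^{1/3}$, and $\sum_k\eta_k^2<\infty$. For $k\ge T/2$, use (4). Thus $Q\le CT^{-2/3}$, and (5) handles the average.

(c) Put $h=\log T/(2T)$ and $\eta_k=32h(1-h)^{k-T}$ for $k<T$. Then $\sigma_k=32(1-h)^{k-T}$, so $h_k=h$. For large $T$, we have $\eta_0\le1$ and $\sigma_0^{-2}\le h$. Apply Theorem 2(ii). $\square$

## 4 A Three-Point Example and the Lower Bounds

### 4.1 The example

Let $p=1$ and $\delta=1/(2n+1)$ for an integer $n\ge1$. In the training set $\mathcal D_\delta$, every agent holds

$$n\text{ copies of }(0,+1),\qquad n\text{ copies of }(0,-1),\qquad\text{one copy of }(1,+1).$$

With $(u)_+=\max\{u,0\}$, the objective is

$$F(w,b)=\tfrac12w^2+\tfrac{\lambda(1-\delta)}2\big[(1-b)_++(1+b)_+\big]+\lambda\delta(1-w-b)_+.$$

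Each of the three terms is minimized at $(0,1)$, so $w^*=0$.

Put $z_i=1-b_i$, so that $z_i(0)=1$. Before mixing, step $t$ multiplies $w_i$ by $1-\eta_t$ and makes the following further change.

| Sample | Condition at time $t$ | Change |
|---|---|---|
| $(0,+1)$ | $z_i>0$ | $z_i$ falls by $\lambda\eta_t$ |
| $(0,-1)$ | $z_i<2$ | $z_i$ rises by $\lambda\eta_t$ |
| $(1,+1)$ | $z_i>w_i$ | $z_i$ falls and $w_i$ rises by $\lambda\eta_t$ |

Thus $w_i\ge0$ at all times, and averaging cannot cancel the error. The variable $z_i$ behaves like a random walk with drift of order $\delta$. The next lemma turns its displacement into weight error.

**Lemma 2.** *Let $0<\beta\le1$ and $S(s,t)\ge1/2$. If $\mathbb P(\bar z(k)\ge2\lambda\delta/\beta)\ge\beta$ for all $s\le k<t$, then $\mathbb E\bar w(t)\ge\beta\lambda\delta/(6M)$.*

*Proof.* We have

$$\mathbb E\bar w(k+1)=(1-\eta_k)\mathbb E\bar w(k)+\frac{\eta_k\lambda\delta}M\sum_i\mathbb P(z_i(k)>w_i(k)).$$

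So $\mathbb E\bar w(k)\le\lambda\delta$, and $\mathbb P(\bar w(k)\ge2\lambda\delta/\beta)\le\beta/2$. For $s\le k<t$, the sum of probabilities above is therefore at least $\mathbb P(\bar z(k)>\bar w(k))\ge\beta/2$. Iterating gives $\mathbb E\bar w(t)\ge(1-e^{-1/2})\beta\lambda\delta/(2M)$. $\square$

At each time, all $M$ labels equal $-1$ with probability at least $\pi=3^{-M}$. Put $L=6/\pi^2$.

**Lemma 3.** *Let $S(r,s)\ge L$, and let $\tau$ be the first time $t\ge r$ with $\min_iz_i(t)\ge0$. Given the past at time $r$, we have $\tau<s$ with probability at least $1/2$.*

*Proof.* Let $\psi_t=\max_i(-z_i(t))_+/\lambda$. Always $\psi_{t+1}\le\max\{\psi_t,\eta_t\}$, so $\psi_t\le1$. If all labels are $-1$, then $\psi_{t+1}\le(\psi_t-\eta_t)_+$.

Put $\Psi_t=\psi_t+(2/\pi)\mathbf 1\{\psi_t>0\}\le3/\pi$. If $\psi_t>\eta_t$, the expected increment of $\Psi$ is at most $-\pi\eta_t$. If $0<\psi_t\le\eta_t$, it is at most $1-\pi(2/\pi)\le-\pi\eta_t$. Summing up to $\min\{\tau,s\}$ gives $\pi L\,\mathbb P(\tau\ge s\mid\text{past})\le3/\pi$. $\square$

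We next compare $\bar z$ with a sum of independent variables. Let $\kappa\in(0,1/2]$ be a small constant, fixed in Lemma 4, and put $\theta=\kappa/(L+1)$. Call step $k$ *large* if $\eta_k>\theta$. Put $u_k=\theta^2$ for large steps and $u_k=\eta_k$ otherwise. Define

$$X(r,t)=-\lambda\sum_{r\le k<t}u_k\bar y(k),\qquad V(r,t)=\sum_{r\le k<t}\min\{\eta_k,\theta\}^2.$$

**Lemma 4.** *There are constants $\kappa,\alpha,c>0$ with the following properties.*

*(i) Suppose that $\min_iz_i(r)\ge z_0$, that all labels at large steps in $[r,t)$ are $-1$, and that $z_0+X(r,k)\le3/2$ for $r\le k\le t$. Then $\bar z(t)\ge z_0+X(r,t)$.*

*(ii) Suppose $V(r,t)\le5\kappa$. With probability at least $\alpha$, all labels at large steps in $[r,t)$ are $-1$, $X(r,k)\le1/2$ for $r\le k\le t$, and*

$$X(r,t)\ge c\sqrt{V(r,t)}-\lambda\delta S(r,t).$$

*Proof.* (i) Define $\zeta_i(r)=z_0$ and $\zeta(k+1)=A(k)(\zeta(k)-\lambda u_ky(k))$. Then $\bar\zeta(k)=z_0+X(r,k)$. By (1), $|\zeta_i(k)-\bar\zeta(k)|\le C\theta$, with $C$ independent of $\kappa$. So $\zeta_i(k)-\lambda u_ky_i(k)\le2$ when $\kappa$ is small.

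Under the hypothesis on the labels, the local step sends $z_i(k)$ to at least $\min\{z_i(k)-\lambda u_ky_i(k),2\}$. Induction gives $z_i(k)\ge\zeta_i(k)$ for all $i$ and $r\le k\le t$.

(ii) Write $V(r,t)=V'+V''$, where $V'$ comes from the large steps. There are at most $5\kappa/\theta^2$ large steps. All their labels are $-1$ with probability at least $\pi^{5\kappa/\theta^2}$, and they then contribute $\lambda V'$ to $X(r,t)$. For small $\kappa$, we have $\lambda\theta\sqrt{V'}\le\lambda V'\le1/4$.

Let $W_k$ be the sum of $\eta_j(\delta-\bar y(j))$ over the other steps $j\in[r,k)$. It is centered and independent of the labels at large steps. Moreover,

$$V''/(2M)\le\mathbb EW_t^2\le V'',\qquad\mathbb EW_t^4\le C(V'')^2,$$

with $C$ absolute. If $V''>0$, Hölder's inequality gives

$$\mathbb E(W_t)_+=\tfrac12\mathbb E|W_t|\ge\tfrac12(\mathbb EW_t^2)^{3/2}(\mathbb EW_t^4)^{-1/2}.$$

The Paley–Zygmund inequality then gives $\mathbb P(W_t\ge c_0\sqrt{V''})\ge c_0$, where $c_0$ depends only on $M$. This also holds if $V''=0$.

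By Kolmogorov's inequality, $\mathbb P(\lambda\max_k|W_k|>1/4)\le80\lambda^2\kappa$, which is at most $c_0/2$ for small $\kappa$. The remaining part of $X(r,k)$ is deterministic and lies in $[-\lambda\delta S(r,t),0]$. The claim follows with $\alpha=\pi^{5\kappa/\theta^2}c_0/2$. $\square$

### 4.2 A lower bound for an arbitrary schedule

Set $t_0=0$. Let $t_j$ be the least $t$ with $S(t_{j-1},t)\ge L$, or $\infty$ if there is none. *Block $j$* is $[t_{j-1},t_j)$, and its steps sum to at most $L+1$.

For finite $t_j$, put $n_j=t_j-t_{j-1}$ and $V_j=V(t_{j-1},t_j)$. Since $\min\{\eta_k,\theta\}\ge\theta\eta_k$, the Cauchy–Schwarz inequality and the choice of $\theta$ give

$$\theta^2/n_j\le V_j\le\kappa. \tag{7}$$

To account for the initial displacement, set $V_0=\kappa$ and $n_0=1$. Write $V_{j,K}=V_{j-K+1}+\cdots+V_j$, and define

$$\rho_j=\max\big\{\sqrt{V_{j,K}}/K:\ 1\le K\le j+1,\ V_{j,K}\le2\kappa\big\}\le1.$$

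Up to constants, this is the largest drift that the noise of some recent stretch of blocks can overcome. We have

$$1\le K<\sqrt\kappa/\rho_j\quad\Longrightarrow\quad K\le j\ \text{ and }\ V_{j,K}\le\rho_j^2K^2<\kappa. \tag{8}$$

To see this, use induction on $K$. The value $K=1$ is admissible in the maximum, and the conclusion for $K-1$ makes $K$ admissible. Hence $V_{j,K}\le\rho_j^2K^2<\kappa$, which excludes $K=j+1$.

From (7) and (8),

$$\rho_j\ge\theta\max\{(j+1)^{-1},\,n_j^{-1/2}\}. \tag{9}$$

For $t_{j-1}<t\le t_j$, put $\rho(t)=\rho_{\max\{j-2,0\}}$. Finally, let

$$R_T=\sup_{\rho>0}\ \rho\cdot\#\{1\le t\le T:\rho(t)\ge\rho\}.$$

**Theorem 3.** *Under Assumption 1, every schedule satisfies $E_T^{\rm last}\ge c\,\rho(T)^2$ and $E_T^{\rm av}\ge c\,(R_T/T)^2$.*

*Proof.* Fix $\rho\in(0,1]$. Use $\mathcal D_\delta$ with $\delta\in[c_1\rho/2,c_1\rho]$, where $c_1\le1/3$ is a small constant. We show that

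$$\mathbb E\bar w(t)\ge c\rho\quad\text{whenever }\rho(t)\ge\rho\text{ and }S(0,t)\ge1/2. \tag{10}$$

Let $j$ be the index that defines $\rho(t)=\rho_j$. Then $t_j<t\le t_{j+2}$ and $S(t_j,t)\ge1/2$. Let $K$ attain the maximum in $\rho_j$, and fix $k\in[t_j,t)$.

If $K<j$, apply Lemma 3 to block $j-K$. With probability at least $1/2$, it gives a stopping time $\tau$ in that block with $\min_iz_i(\tau)\ge z_0:=0$. If $K\ge j$, take $\tau=0$ and $z_0=1$.

In both cases $V(\tau,k)\le5\kappa$ and $S(\tau,k)\le4K(L+1)$. In the first case $V(\tau,k)\ge V_{j,K}$, and in the second $z_0\ge\sqrt{V_{j,K}}$. The samples from time $\tau$ on are independent of the past. By Lemma 4, with probability at least $\alpha/2$,

$$\bar z(k)\ge c\sqrt{V_{j,K}}-4\lambda(L+1)K\delta=K\big(c\rho_j-4\lambda(L+1)\delta\big)\ge4\lambda\delta/\alpha,$$

provided $c_1$ is small. Lemma 2 with $\beta=\alpha/2$ proves (10).

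For times with $S(0,t)<1/2$, use a second training set. Each agent holds $(x,+1)$ and $(-x,-1)$, where $x=\min\{1,(2\lambda)^{-1/2}\}$. Here $w^*=\lambda x$ and $0\le w_i(t)\le\lambda x\min\{1,S(0,t)\}$. So $w^*-\bar w(t)$ is always nonnegative, and it is at least $\lambda x/2$ at these times.

On each of the two sets, the error has one sign at all times. At every time with $\rho(t)\ge\rho$, one of them has expected absolute error at least $c\rho$. Both claims follow from Jensen's inequality, after summing over $t$ for the average. $\square$

### 4.3 Proof of the lower bounds in Theorem 1

**Part (a).** Write $R=R_T$. It suffices to prove $R\ge cT^{3/5}$, so assume $R\le T^{3/5}$.

By definition, $\min_{t\le T}\rho(t)\le R/T$. Since $\rho_0=\sqrt\kappa$, for large $T$ there is $J\ge1$ with $t_{J+1}<T$ and $\rho_J\le R/T$. Put

$$K=\lfloor\sqrt\kappa\,T/(2R)\rfloor\ge cT^{2/5}.$$

By (7) and (8), $K\le J$ and $\sum_{j=J-K+1}^J1/n_j\le\kappa/\theta^2$.

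Integrate $R\ge\rho\cdot\#\{t\le T:\rho(t)\ge\rho\}$ over $0<\rho<\theta/\sqrt K$, and use (9). This gives

$$\frac{\theta R}{\sqrt K}\ge\frac12\sum_{t=1}^T\min\Big\{\rho(t)^2,\frac{\theta^2}K\Big\}\ge\frac{\theta^2}2\sum_{j=J-K+1}^{J-2}\frac{n_{j+2}}{\max\{n_j,K\}}.$$

Now $\max\{n_j,K\}\le n_je^{K/n_j}$, and the ratios $n_{j+2}/n_j$ telescope. Hence the product of the $K-2$ terms in the last sum is at least $T^{-2}e^{-K\kappa/\theta^2}$.

Since $K\ge cT^{2/5}$, their geometric mean is at least a constant, so their sum is at least $cK$. Therefore

$$R\ge cK^{3/2}\ge c(T/R)^{3/2},$$

which gives $R\ge cT^{3/5}$. $\square$

**Part (b).** If $\sum_t\eta_t<\infty$, then $\rho(t)$ takes finitely many positive values. By Theorem 3, both errors stay bounded away from zero. So assume that all $t_j$ are finite. As in [7], we play the need for small steps against the need for a large total step size.

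Suppose $E_T^{\rm last}\le\varepsilon^2T^{-2/3}$ for all sufficiently large $T$. Theorem 3 at $T=t_{j+1}+1$ and (9) give, for all sufficiently large $j$,

$$\max\{(j+1)^{-1},\,n_j^{-1/2}\}\le C\varepsilon\,t_j^{-1/3}. \tag{11}$$

Suppose instead that the schedule is non-increasing and that $E_T^{\rm av}\le\varepsilon^2T^{-2/3}$ eventually. For $1\le i<j$, we have $n_i\eta_{t_{j-1}}\le L+1$ and $n_j\eta_{t_{j-1}}\ge L$, so $n_i\le2n_j$. Then (11) follows from (9) and Theorem 3 at $T=t_j$, because $R_T/T\ge\min_{t\le T}\rho(t)$.

In either case, (11) gives $t_j^{1/3}\le C\varepsilon(j+1)$ and

$$t_j^{1/3}-t_{j-1}^{1/3}\ge\frac{n_j}{3t_j^{2/3}}\ge\frac1{3C^2\varepsilon^2}.$$

Summing and letting $j\to\infty$ yields $3C^3\varepsilon^3\ge1$. $\square$

**Part (c).** Suppose $E_T^{\rm last}\le\varepsilon^2:=a\log T\log\log T/T$. We derive a contradiction for a small constant $a$ and large $T$.

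By Theorem 3, $\rho_J\le C\varepsilon$, where $t_{J+1}<T\le t_{J+2}$. Use $\mathcal D_\delta$ with $\delta\in[C_1\varepsilon,2C_1\varepsilon]$. Here $C_1>12M/(\alpha\lambda)$ is a constant, independent of $a$, large enough that $\rho_J\le\delta$.

Let $\ell=\lfloor(\log_2T)/8\rfloor$, so that $\delta2^\ell\to0$. By (8), the times $s_l=t_{J-2^l}$ are defined for $1\le l\le\ell+1$, and

$$V(s_l,t_J)\le\delta^24^l,\qquad S(s_l,t_J)\le(L+1)2^l. \tag{12}$$

In particular, $[s_{\ell+1},t_J)$ contains no large step. By Kolmogorov's inequality, with probability $1-o(1)$,

$$|X(r,t)|\le1\quad\text{for all }s_{\ell+1}\le r\le t\le t_J. \tag{13}$$

Put $\Lambda=2\lambda(L+3)+4\lambda/\alpha$. For $1\le l\le\ell$, *stage $l$* is $[s_{l+1},s_l)$. Let $\tau$ be the first time from $s_{l+1}$ on with $\min_iz_i(\tau)\ge0$. Call the stage *successful* if $\tau$ lies in its first block and

$$X(\tau,s_l)\ge\Lambda\delta2^l. \tag{14}$$

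Given the past, the first condition has probability at least $1/2$ by Lemma 3. Condition on the past at such a $\tau$. Then $S(\tau,s_l)\ge(2^l-1)L\ge2^l$.

Let $\tilde{\mathbb P}$ make the labels in $[\tau,s_l)$ independent with mean $-2\Lambda\delta/\lambda$ instead of $\delta$. Under $\tilde{\mathbb P}$, the variable $X(\tau,s_l)$ has mean at least $2\Lambda\delta2^l$ and variance at most $\lambda^2\delta^24^{l+1}$. So (14) has $\tilde{\mathbb P}$-probability at least $1/2$.

The likelihood ratio of one label has second moment at most $1+C\delta^2$ under $\mathbb P$. By the Cauchy–Schwarz inequality, the stage is successful, given the past, with probability at least

$$\tfrac18\exp\big(-C\delta^2(s_l-s_{l+1})\big).$$

At least $\ell/2$ stages have length at most $2T/\ell$. For small $a$, each of these is successful with conditional probability at least $\frac18(\log T)^{-1/2}$. Hence some stage is successful with probability $1-o(1)$.

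Let $l$ be the earliest successful stage in time. By (12) and Chebyshev's inequality, given the past at $s_l$,

$$X(s_l,t_J)\ge-\lambda(L+3)\delta2^l\ge-\Lambda\delta2^{l-1}$$

with probability at least $3/4$. So, for large $T$, the following event has probability at least $1/2$: (13) holds, and some $\tau\in[s_{\ell+1},t_J)$ satisfies $\min_iz_i(\tau)\ge0$ and $X(\tau,t_J)\ge\Lambda\delta$.

Fix $k\in[t_J,T)$. Since $V(t_J,k)\le2\kappa$, the event of Lemma 4(ii) on $[t_J,k)$ has probability at least $\alpha$. It is independent of the preceding event. When both occur, Lemma 4(i) applies on $[\tau,k)$ with $z_0=0$ and gives

$$\bar z(k)\ge\Lambda\delta-2\lambda(L+1)\delta\ge4\lambda\delta/\alpha.$$

Lemma 2 with $\beta=\alpha/2$ now yields $\mathbb E\bar w(T)\ge\alpha\lambda\delta/(12M)>\varepsilon$. This contradicts $E_T^{\rm last}\le\varepsilon^2$. $\square$

## 5 Conclusions

For predetermined step sizes in $[0,1]$, we found the optimal dependence on $T$ of the worst-case weight error of the distributed stochastic subgradient SVM algorithm with an unregularized bias. The running average can be improved from the general convex rate $T^{-1/2}$ to $T^{-4/5}$, and no further. Reaching this rate without knowing the horizon requires step sizes that sometimes increase.

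The lower bounds are uniform statements about Algorithm 1. They leave room for faster rates with data-dependent constants, and for other algorithms. The optimal dependence on $\lambda$ and on the network is not determined here, nor is the effect of adaptive step sizes or of a separate schedule for the bias.
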